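# The Reconstruction Problem in Small Hausdorff Dimension

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Abstract
2. Introduction to the Reconstruction Problem
3. Almost-sure Unicity
4. A Measure that Sparse Families do not Determine
5. Consequences on Reconstruction
6. Perspectives and Conclusion

## 1 Abstract

This work starts from the Reconstruction Problem of Eloi Tanguy's thesis [9]. There, a finitely supported measure on $\mathbb R^d$ is shown to be almost surely determined by its images under independent random linear maps whose ranks add up to more than $d$. In particular, $d+1$ random directions suffice. We find how far this extends to measures of small Hausdorff dimension. Throughout, $d\ge2$, the maps are not injective, and the dimension of a measure is the least dimension of a set of full measure.

We construct a probability measure on the unit cube, **of Hausdorff dimension 0, that no finite set of directions determines**, even if the directions are chosen with knowledge of the measure. The construction gives two exact criteria, stated in Section 2.

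- After a common random rotation, a given finite family of maps almost surely determines each measure of Hausdorff dimension at most $s$ if and only if its row spaces can be merged into $\mathbb R^d$, two at a time, along intersections of dimension greater than $s$.
- Independent random maps of ranks $d_1\ge\dots\ge d_p$, whose rows have a density, almost surely determine each measure of Hausdorff dimension at most $a$ and packing dimension at most $b$, where $a\le b$, if and only if $d_1+d_2+\sum_{i\ge3}(d_i-b)_+>d+a$.

Under a bound on the Hausdorff dimension alone, only the two largest of the independent maps therefore matter, and dependent maps can do much better.

In Section 3, we prove the unicity statements. In Section 4, the main part of this work, we build the counter-example as a mixture of Riesz products. Finally, in Section 5, we deduce the two criteria and apply them to the Sliced Wasserstein distance.

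## 2 Introduction to the Reconstruction Problem

### 2.1 Notations

- A *family* is a finite list $P=(P_1,\dots,P_p)$ of linear maps $P_i:\mathbb R^d\to\mathbb R^{d_i}$ of rank $d_i\in[\![1,d-1]\!]$. We write $E_i:=\operatorname{Im}P_i^T$ for the row space and $K_i:=\operatorname{Ker}P_i=E_i^\perp$.
- $\mathcal H_{\mathbb P}$ is the assumption that the rows of all the $P_i$ are i.i.d., with a density on $\mathbb R^d$.
- $\pi_E$ is the orthogonal projection onto a subspace $E$.
- $T\#\mu$ is the push-forward of a possibly signed measure $\mu$. An integrable function is identified with the measure of which it is the density.
- $\dim_H$ and $\dim_P$ are the Hausdorff and packing dimensions. For a probability measure $\gamma$, $\dim_H\gamma:=\min\{\dim_HZ: Z\text{ Borel},\ \gamma(Z)=1\}$, and likewise for $\dim_P\gamma$.
- $e_\omega(v):=\exp(2\mathrm i\pi\,\omega\cdot v)$ and $\widehat\Phi(\xi):=\int\Phi\, e_{-\xi}$.

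We use two classical facts [5, 11]. Packing dimension is countably stable and is at most the upper box dimension. For Borel sets,
$$\dim_H(A\times B)\le\dim_HA+\dim_PB.\tag{1}$$

### 2.2 Reminders on Reconstruction

**Problem 2.2.1 — Reconstruction [9]**

Given a probability measure $\gamma_0$ on $\mathbb R^d$ and a family $P$, let
$$\mathcal M:=\{\gamma\text{ probability measure on }\mathbb R^d\ :\ \forall i\in[\![1,p]\!],\ P_i\#\gamma=P_i\#\gamma_0\}.\tag{RP}$$
We say that $P$ *determines* $\gamma_0$ if $\mathcal M=\{\gamma_0\}$.

The set $\mathcal M$ depends on $P$ only through the row spaces. Among measures with a second moment, its elements are the generalised Wasserstein barycentres of the $P_i\#\gamma_0$. No restriction is placed on the dimension of the competitor $\gamma$.

**Theorem 2.2.2 — The discrete case ([9], Theorem 4.1.6; [10])**

If $\gamma_0$ is finitely supported and $\sum_id_i>d$, then under $\mathcal H_{\mathbb P}$ the family $P$ almost surely determines $\gamma_0$.

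Deterministic results for finitely supported measures go back to Rényi [6] and Heppes [3]. They need a number of maps that grows with the number of atoms; see [4] for recent bounds on point clouds. The role of the intrinsic dimension of $\gamma_0$ is raised in [10]. The closest result in that direction is due to Tachella, Chen and Davies [8], who identify a signal set of box dimension less than $k$ from $p$ generic maps of rank $h>k+d/p$.

For the related task of recovering a *point* drawn from a known measure, Hausdorff dimension is enough.

**Theorem 2.2.3 — Almost-sure injectivity (Barański, Gutman and Śpiewak [1], Corollary 1.5)**

If $\dim_H\gamma_0<k\le d$, then for almost every $k$-dimensional subspace $G$, the map $\pi_G$ is injective on a Borel set of full $\gamma_0$-measure.

We shall see that recovering the *measure* behaves very differently.

### 2.3 Sparse and Linked Families

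**Definition 2.3.1 — Sparse families**

The *excess* of $I\subset[\![1,p]\!]$ is $\operatorname{ex}(I):=\sum_{i\in I}d_i-\dim\sum_{i\in I}E_i$. For $0\le a\le b\le d$, a family is *$(a,b)$-sparse* if
$$\operatorname{ex}(I)\le a+(\#I-2)\,b\qquad\text{whenever }\#I\ge2.$$

**Theorem 2.3.2 — One counter-example for all sparse families**

Let $0\le a\le b\le d$. There is a probability measure $\gamma_{a,b}$ on $[0,1]^d$, with $\dim_H\gamma_{a,b}\le a$ and $\dim_P\gamma_{a,b}\le b$, that no $(a,b)$-sparse family determines. For each such family, $\mathcal M$ contains infinitely many compactly supported measures.

The measure is chosen before the maps, their ranks and their number.

**Definition 2.3.3 — Linked families**

An *$s$-merge* of a list of subspaces replaces two members $E,F$ satisfying $\dim(E\cap F)>s$ by $E+F$. A family is *$s$-linked* if some sequence of $s$-merges, started from $(E_1,\dots,E_p)$, produces $\mathbb R^d$.

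**Theorem 2.3.4 — Criterion for an arbitrary family**

Let $0\le s<d$. For every family $P$, the following are equivalent:

1. $P$ is $s$-linked.
2. For every $\gamma_0$ with $\dim_H\gamma_0\le s$, the family $(P_1U,\dots,P_pU)$ determines $\gamma_0$ for Haar-almost every $U\in O_d(\mathbb R)$.
3. There is an invertible matrix $U$ such that $(P_1U,\dots,P_pU)$ determines $\gamma_{s,d}$.

**Theorem 2.3.5 — Criterion for independent maps**

Let $0\le a\le b\le d$, $p\ge2$ and $d>d_1\ge\dots\ge d_p\ge1$. Assume $\mathcal H_{\mathbb P}$. If
$$d_1+d_2+\sum_{i=3}^p(d_i-b)_+>d+a,\tag{2}$$
then each $\gamma_0$ with $\dim_H\gamma_0\le a$ and $\dim_P\gamma_0\le b$ is almost surely determined by $P$. If (2) fails, then almost surely $P$ does not determine $\gamma_{a,b}$.

As in Theorem 2.2.2, the exceptional null sets depend on $\gamma_0$.

### 2.4 Examples

These examples are justified in Section 5.

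- **Lines.** No finite set of directions determines $\gamma_{0,1}$. The $d+1$ random directions of Theorem 2.2.2 suffice for the class of Theorem 2.3.5 exactly when $a+(d-1)b<1$.
- **Independent planes.** For $d\ge4$, any finite number of independent random planes almost surely fails to determine $\gamma_{0,d}$.
- **Planes sharing a line.** Let $(\theta_1,\dots,\theta_d)$ be a uniformly random orthonormal basis, with $d\ge3$. The $d-1$ planes $\operatorname{Span}(\theta_1,\theta_j)$, $j\ge2$, almost surely determine any given measure of Hausdorff dimension less than 1.

## 3 Almost-sure Unicity

This section adapts the covering and Fubini arguments of [1, 7, 8].

### 3.1 A random geometry lemma

**Lemma 3.1.1 — Avoiding a small set**

Let $W\subset(\mathbb R^d\setminus\{0\})^q$ satisfy $\dim_HW<h:=h_1+\dots+h_q$. For Lebesgue-almost all matrices $P_i$ of size $h_i\times d$, no $w\in W$ satisfies $P_iw_i=0$ for all $i$.

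**Proof**

By taking countable unions, we may assume that $|w_i|\ge1/R$ on $W$, and consider only matrices with entries in $[-R,R]$. Cover $W$ by balls with centres $w^j\in W$ and radii $r_j$ such that $\sum_jr_j^h\le\varepsilon$.

If the matrices annihilate a point of the $j$-th ball, then $|P_iw_i^j|\le dRr_j$ for all $i$. This confines each of the $h$ rows to a slab of width at most $2dR^2r_j$. The bad matrices thus have outer measure at most $C\sum_jr_j^h\le C\varepsilon$, where $C$ does not depend on $\varepsilon$. ∎

### 3.2 Independent maps

**Property 3.2.1 — Sufficiency of (2)**

The first assertion of Theorem 2.3.5 holds.

**Proof**

Discard the maps with $i\ge3$ and $d_i\le b$. Then (2) reads
$$a+(p-2)b+(d-d_1)<d_2+\dots+d_p.\tag{3}$$
Also $d_1>a$, since otherwise the left side of (2) would be at most $2a\le d+a$. By intersecting two sets of full measure and using inner regularity, choose a $\sigma$-compact set $Z$ with $\gamma_0(Z)=1$, $\dim_HZ\le a$ and $\dim_PZ\le b$.

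Call $z\in Z$ *good* for $P$ if the only $x\in\mathbb R^d$ such that $P_1x=P_1z$ and $P_ix\in P_iZ$ for all $i\ge2$ is $x=z$.

— *Step 1: a fixed $z\in Z$ is almost surely good*

By Lemma 3.1.1 applied to $(Z-z)\setminus\{0\}$, almost surely $Z\cap(z+K_1)=\{z\}$. Fix such a $P_1$, of full rank, and let
$$W:=\{(x-z_2,\dots,x-z_p):\ x\in z+K_1,\ z_i\in Z\setminus\{x\}\}.$$
By (1), $\dim_HW$ is at most the left side of (3). Apply Lemma 3.1.1 to $P_2,\dots,P_p$. Almost surely, if $x\in z+K_1$ and $P_ix=P_iz_i$ with $z_i\in Z$ for all $i\ge2$, then $x$ is one of the $z_i$. In that case $x\in Z\cap(z+K_1)$, so $x=z$.

— *Step 2: $\mathcal M=\{\gamma_0\}$*

The set of pairs $(z,P)$ with $z$ not good is a projection of a $\sigma$-compact set, hence Borel. By Fubini's theorem, for almost every $P$ there is a $\sigma$-compact set $Z'$ of good points with $\gamma_0(Z')=1$. Goodness implies that $P_1$ is injective on $Z'$.

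Let $\gamma\in\mathcal M$. For $\gamma$-almost every $x$, we have $P_1x\in P_1Z'$ and $P_ix\in P_iZ$ for all $i\ge2$, so $x\in Z'$. Hence, for every compact $A\subset Z'$,
$$\gamma(A)=P_1\#\gamma(P_1A)=P_1\#\gamma_0(P_1A)=\gamma_0(A).$$
By inner regularity, $\gamma=\gamma_0$. ∎

### 3.3 Linked families

**Property 3.3.1 — Sufficiency of linking**

In Theorem 2.3.4, assertion 1 implies assertion 2.

**Proof**

— *Step 1: one merge*

Let $G=E\cap F$, and suppose that $\pi_G$ is injective on a $\sigma$-compact set $Z$ with $\gamma_0(Z)=1$. The inverse $g:\pi_GZ\to Z$ is Borel. Suppose that $\gamma$ and $\gamma_0$ have the same projections onto $E$ and onto $F$.

For $\gamma$-almost every $x$, there are $z,z'\in Z$ with $\pi_Ex=\pi_Ez$ and $\pi_Fx=\pi_Fz'$. Then $\pi_Gz=\pi_Gx=\pi_Gz'$, so $z=z'=g(\pi_Gx)$ and $x-z\perp E+F$. Consequently,
$$\pi_{E+F}\#\gamma=(\pi_{E+F}\circ g)\#(\pi_G\#\gamma).$$
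The same identity holds for $\gamma_0$, and $\pi_G\#\gamma=\pi_G\#\gamma_0$. The two measures thus have the same projection onto $E+F$.

— *Step 2: all merges*

Fix a sequence of $s$-merges producing $\mathbb R^d$. Its image under $U^T$ is such a sequence for $(P_iU)_i$. Each of the finitely many intersections used is a uniformly distributed subspace of dimension greater than $s$. By Theorem 2.2.3, Step 1 almost surely applies to all of them. Any solution then has the same projection onto $\mathbb R^d$ as $\gamma_0$. ∎

## 4 A Measure that Sparse Families do not Determine

To obtain a second solution of (RP), it is enough to find random points $x_0,\dots,x_p$ with $P_ix_i=P_ix_0$ such that $x_1,\dots,x_p$ share a law dominated by a multiple of $\gamma_0$, while $x_0$ has a different law.

We start from a smooth coupling given by the classical switching component of discrete tomography, a parallelepiped whose vertices are coloured by parity (see [2, 4]). We then multiply it repeatedly by oscillating factors in each $x_i$, as in a Riesz product [12]. Sparsity lets us choose the frequencies so that the factor in $x_j$ is almost invisible in the law of $x_i$, for $i\ne j$. The remaining error can be removed exactly.

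The Hausdorff dimension is lowered on blocks of scales, for one $x_i$ at a time. The idea of making different pieces thin at different scales is classical, and appears in Kan's example in [7].

In §4.1 and §4.2, the constants $C,c>0$ depend only on $d$. In §4.3 they may also depend on $p$, and afterwards on the family $P$. They never depend on the level $n$.

### 4.1 Construction

For an integer $L\ge1$, let $\alpha_m:=\sqrt{2/(L+1)}\,\sin\frac{\pi m}{L+1}$, and consider the Fejér–Korovkin kernel
$$\Theta_L(u):=\prod_{j=1}^d\Big|\sum_{m=1}^L\alpha_m\exp(2\mathrm i\pi mu_j)\Big|^2 .$$
It is non-negative with mean 1, so its Fourier coefficients have modulus at most 1. Its frequencies satisfy $|k|_\infty<L$. Let
$$\varphi(u):=\sum_{j=1}^d(1-\cos2\pi u_j)\ge8\operatorname{dist}(u,\mathbb Z^d)^2.$$
Since $\sum_m\alpha_m\alpha_{m+1}=\cos\frac{\pi}{L+1}$, we have
$$\int_{[0,1]^d}\Theta_L\,\varphi\le CL^{-2}.\tag{4}$$

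For a *level* $n\ge2$ and a *type* $t\in\{a,b\}$, set
$$B_n:=2^{n(n+1)/2}=2^nB_{n-1},\qquad L_n^t:=\max\left(1,\left\lfloor2^{n(1-t/d)-\sqrt n}\right\rfloor\right).$$
For $\ell\in[\![1,n^3-1]\!]$, let $\Omega_{n,\ell}$ be a $d\times d$ matrix such that $\Omega_{n,\ell}-I$ has entries in $[-\frac1{2d},\frac1{2d}]$. These matrices will be chosen in §4.3. Their singular values lie in $[\frac12,\frac32]$.

Writing $L=L_n^t$, let $A=A_{n,\ell}^t$ be the matrix $(B_n/L)\,\Omega_{n,\ell}$ with each entry rounded to a nearest integer. Define
$$\Theta_{n,\ell}^t(x):=\Theta_L(A^Tx),\qquad\Lambda_{n,\ell}^t:=\{Ak:\ k\in\mathbb Z^d,\ |k|_\infty<L\},$$
$$F_n^t:=\frac1{n^3}\Big(1+\sum_{\ell=1}^{n^3-1}\Theta_{n,\ell}^t\Big).$$
The frequencies of $\Theta_{n,\ell}^t$ lie in $\Lambda_{n,\ell}^t$, and $F_n^t\ge n^{-3}$.

We have $B_n/L\ge2^{\sqrt n}B_{n-1}$. We can therefore fix $n_1=n_1(d)$ such that, for $n\ge n_1$, the singular values of $A$ lie in $[\frac{B_n}{3L},\frac{2B_n}{L}]$ and $2^{\sqrt n}\ge24\sqrt d$. Only levels $n\ge n_1$ are used from now on.

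Say that a $\mathbb Z^d$-periodic trigonometric polynomial *has level $n$* if its non-zero frequencies have norms in $[8\sqrt d\,B_{n-1},\,2\sqrt d\,B_n]$. This is the case for $\Theta_{n,\ell}^t$ and $F_n^t$, which have mean 1, and for $(\Theta_L\varphi)(A^T\cdot)$.

A product of polynomials of distinct levels below $n$ has frequencies of norm at most $4\sqrt d\,B_{n-1}$. Multiplying it by a polynomial of level $n$ thus multiplies its Fourier coefficients on $\{|\xi|<4\sqrt d\,B_{n-1}\}$ by the mean of that polynomial. This has two consequences:

- The mean of a product of polynomials of distinct levels is the product of their means.
- Given one non-negative polynomial of mean 1 at each level, the partial products converge weakly to a probability measure on the torus.

For a sequence of types $\tau=(\tau_n)$, let
$$R_n^\tau:=\prod_{k=n_1}^nF_k^{\tau_k}\ge(n!)^{-3},\qquad\gamma^\tau:=\lim_nR_n^\tau .$$

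**Definition 4.1.1 — The measure $\gamma_{a,b}$**

Let $\tau$ be random and constant on each *block* $[\![m!,(m+1)!-1]\!]$. Independently for each $m\ge1$, its value on block $m$ is $a$ with probability $1/m$, and $b$ otherwise. Identifying the torus with $[0,1)^d$, we set $\gamma_{a,b}:=\mathbb E[\gamma^\tau]$.

By dominated convergence, $\mathbb E[R_n^\tau]\to\gamma_{a,b}$ weakly on the torus.

### 4.2 Dimensions

**Property 4.2.1 — Dimensions of $\gamma_{a,b}$**

For any choice of the $\Omega_{n,\ell}$, we have $\dim_H\gamma_{a,b}\le a$ and $\dim_P\gamma_{a,b}\le b$.

**Proof**

— *Step 1: concentration near lattices*

Let
$$S_n^t:=\bigcup_\ell\left\{x\in[0,1]^d:\operatorname{dist}\big((A_{n,\ell}^t)^Tx,\mathbb Z^d\big)\le n/L_n^t\right\}.$$
Fix $\tau$ and $n$, and put $t=\tau_n$. Expanding the factor $F_n^t$ writes $\gamma^\tau$ as the average of $n^3$ probability measures. In one of them this factor is replaced by 1, and in each of the others by some $\Theta_{n,\ell}^t$.

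Since means multiply, (4) shows that the integral of $\varphi((A_{n,\ell}^t)^Tx)$ against the $\ell$-th measure is at most $C(L_n^t)^{-2}$. Markov's inequality gives $\gamma^\tau(S_n^{\tau_n})\ge1-Cn^{-2}$. Hence $\gamma^\tau$-almost every point belongs to $S_n^{\tau_n}$ for all large $n$.

Set
$$Y_q:=\bigcap_{n\ge q}(S_n^a\cup S_n^b),\qquad W_m:=\bigcap_{n\in\text{block }m}S_n^a .$$
Almost surely, infinitely many blocks have type $a$. Thus $\gamma_{a,b}$ gives full measure to $\bigcup_q(Y_q\cap\limsup_mW_m)$.

— *Step 2: covering*

The set $S_n^t$ is covered by the balls of radius $r_n:=3n/B_n$ centred on the lattices $(A_{n,\ell}^t)^{-T}\mathbb Z^d$. Each lattice is $L_n^t/(2B_n)$-separated. The number of these balls that meet a given ball of radius $r_{n-1}$ is therefore at most
$$Cn^3\,(n2^n/L_n^t)^d\le Cn^{3+d}\,2^{nt+d\sqrt n}.\tag{5}$$

Note that $r_n=2^{-(1+o(1))n^2/2}$. Multiplying the bounds (5) over the levels, we cover $Y_q$ by $r_n^{-b-o(1)}$ balls of radius $r_n$. Since $\log r_{n+1}/\log r_n\to1$, the upper box dimension of $Y_q$ is at most $b$. This gives $\dim_P\gamma_{a,b}\le b$.

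Now take $n=(m+1)!-1$. The levels below $m!$ contribute a factor $2^{o(n^2)}$ to the product. Using (5) with $t=a$ on block $m$, we cover $Y_q\cap W_m$ by $r_n^{-a-o(1)}$ balls of radius $r_n$. For each $\varepsilon>0$, the $(a+\varepsilon)$-th powers of these radii have a finite sum over all the balls and all $m$. Hence $\dim_H(Y_q\cap\limsup_m W_m)\le a$. ∎

### 4.3 Removing resonances

Consider a family with $p\ge2$, and write $Q_j:=\pi_{K_j}$. For $\lambda\in(\mathbb R^d)^p$ and $i\in[\![1,p]\!]$, let
$$\Gamma_i(\lambda):=\Big(\sum_{j\ne i}|Q_j\lambda_j|^2+\Big|Q_i\sum_{j\ne i}\lambda_j\Big|^2\Big)^{1/2}.$$
A list of types $(t_1,\dots,t_p)$ is *admissible* if at most one entry differs from $b$.

**Definition 4.3.1 — Resonance**

A set of $p$ indices in $[\![1,n^3-1]\!]$ is *resonant at level $n$* if there are an ordering $\ell_1,\dots,\ell_p$ of it, admissible types $t_1,\dots,t_p$, an index $i$ and frequencies $\lambda_j\in\Lambda_{n,\ell_j}^{t_j}$ such that
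$$(\lambda_j)_{j\ne i}\ne0\qquad\text{and}\qquad\Gamma_i(\lambda)<n^6B_{n-1}.$$

**Lemma 4.3.2 — One choice of matrices for all sparse families**

The $\Omega_{n,\ell}$ can be chosen so that the following holds. For every $(a,b)$-sparse family with $p\ge2$, and every $n$ large enough depending on the family, there is a set $\mathcal G_n\subset[\![1,n^3-1]\!]$ with $\#\mathcal G_n\ge n^3-1-pn$ that contains no resonant set.

**Proof**

Draw all the entries of all the $\Omega_{n,\ell}-I$ independently and uniformly in $[-\frac1{2d},\frac1{2d}]$. It suffices to prove that the conclusion holds almost surely for each fixed $p$.

— *Step 1: using sparsity*

Let $J\subset[\![1,p]\!]\setminus\{i\}$ be non-empty. If $\lambda_j=0$ for $j\notin J\cup\{i\}$, then $\Gamma_i(\lambda)=|M_{i,J}(\lambda_j)_{j\in J}|$, where
$$M_{i,J}:(\lambda_j)_{j\in J}\longmapsto\Big((Q_j\lambda_j)_{j\in J},\ Q_i\sum_{j\in J}\lambda_j\Big).$$
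The kernel of $M_{i,J}$ consists of the tuples with $\lambda_j\in E_j$ and $\sum_j\lambda_j\in E_i$. It is isomorphic to the kernel of the sum map $\prod_{j\in J\cup\{i\}}E_j\to\mathbb R^d$, so its dimension is $\nu:=\operatorname{ex}(J\cup\{i\})$. For a sparse family and admissible types,
$$\nu\le a+(\#J-1)b\le\sum_{j\in J}t_j.\tag{6}$$

Let $\mathcal Q_n$ be the set of tuples $Q=(Q_1,\dots,Q_p)$ coming from sparse families for which every non-zero singular value of every $M_{i,J}$ is at least $1/n$. The tuple of any sparse family belongs to $\mathcal Q_n$ for all large $n$.

— *Step 2: one family and one set of indices*

For $k\in\mathbb Z^d\setminus\{0\}$, the vector $\Omega_{n,\ell}k$ has a density bounded by $(d/|k|_\infty)^d$ and supported in $\{|k|/2\le|x|\le3|k|/2\}$. At a given $x$, at most $C|x|^d$ of these densities are non-zero, and each is at most $C|x|^{-d}$. Their sum is thus at most $C$. After scaling, the densities of the vectors $(B_n/L)\Omega_{n,\ell}k$, $k\ne0$, sum to at most $C(L/B_n)^d$.

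Call a set *nearly resonant* if it satisfies Definition 4.3.1 with the unrounded matrices and the threshold $2n^6B_{n-1}$. Fix $Q\in\mathcal Q_n$, distinct indices $\ell_1,\dots,\ell_p$, admissible types, an index $i$, and the set $J$ of those $j\ne i$ for which $\lambda_j\neq0$. Write $L_j:=L_n^{t_j}$.

If $L_j=1$ for some $j\in J$, there is no such frequency. Otherwise $L_j\le2^{n(1-t_j/d)-\sqrt n}$ for all $j\in J$. The region
$$\{(\lambda_j)_{j\in J}:\ |\lambda_j|\le2\sqrt d\,B_n,\ |M_{i,J}\lambda|\le2n^6B_{n-1}\}$$
has volume at most $CB_n^\nu(n^7B_{n-1})^{d\#J-\nu}$. By independence of the matrices, the expected number of tuples of non-zero unrounded frequencies in it is at most
$$C\,(n^72^{-n})^{d\#J-\nu}\prod_{j\in J}L_j^d\ \le\ Cn^{7dp}\,2^{\,n(\nu-\sum_{j\in J}t_j)-d\sqrt n}\ \le\ Cn^{7dp}\,2^{-2\sqrt n},$$
where we used (6) and $d\ge2$.

Sum over the orderings, the types, $i$ and $J$. For large $n$, uniformly in $Q\in\mathcal Q_n$, a given set of $p$ indices is nearly resonant with probability at most $2^{-\sqrt n}$.

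— *Step 3: all families*

The set $\mathcal Q_n$ lies in a fixed bounded subset of $\mathbb R^{pd^2}$, so it contains a $2^{-n}$-net of cardinality at most $2^{Cn}$. Moving $Q$ to a nearest point of the net and undoing the rounding changes $\Gamma_i(\lambda)$ by at most $C(2^{-n}B_n+2^n)$. For large $n$ this is at most $n^6B_{n-1}$. Every set that is resonant for $Q$ is then nearly resonant for that point of the net.

Disjoint sets of indices involve independent matrices. The probability that some point of the net has $n$ disjoint nearly resonant sets is therefore at most
$$2^{Cn}\,n^{3pn}\,2^{-n\sqrt n},$$
which is summable. By the Borel–Cantelli lemma, almost surely, for all large $n$, no $Q\in\mathcal Q_n$ has $n$ disjoint resonant sets.

Given $Q\in\mathcal Q_n$, take a maximal collection of disjoint resonant sets, and let $\mathcal G_n$ be the complement of their union. ∎

We fix such matrices once and for all. This completes the definition of $\gamma_{a,b}$.

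### 4.4 Refining a coupling

Fix a sparse family with $p\ge2$. On the Euclidean space $V:=\mathbb R^d\times K_1\times\dots\times K_p$, with points $(y,u)$, define the linear surjections
$$X_0(y,u):=y+\sum_{j=1}^pu_j,\qquad X_i(y,u):=X_0(y,u)-2u_i\quad(i\in[\![1,p]\!]).$$
They satisfy
$$P_iX_i=P_iX_0.\tag{7}$$

On any Euclidean space, there is a smooth radial probability density $\beta$, supported in the unit ball, such that $|\widehat\beta(\xi)|\le C\exp(-2\sqrt{|\xi|})$. For instance, convolve the uniform laws on balls whose radii are proportional to $j^{-3/2}$, $j\ge1$, and sum to 1. For large $|\xi|$, at least $c|\xi|^{2/3}$ factors of the Fourier transform then have modulus at most $1/2$. We write $\beta_B$ for this density rescaled to the ball of radius $1/B$.

For $\Phi\in C_c^\infty(V)$, let
$$N_B(\Phi):=\int_V|\widehat\Phi(\xi)|\exp\big(\sqrt{|\xi|/B}\big)\,\mathrm d\xi .$$
This quantity is non-increasing in $B$. It does not increase under convolution with a probability measure, and
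$$N_B(\Phi e_\omega)\le\exp\big(\sqrt{|\omega|/B}\big)N_B(\Phi).\tag{8}$$

Let $T$ be a linear map from a Euclidean space into $V$, with $\|T\|\le C_0$ and $C_0\ge1$. Since $|T^T\omega|\le C_0(|\xi|+|T^T(\xi+\omega)|)$, Fourier inversion gives
$$\begin{aligned}\|(T\#\beta_B)*(\Phi e_\omega)\|_\infty&\le\int|\widehat\Phi(\xi)|\,\big|\widehat\beta\big(T^T(\xi+\omega)/B\big)\big|\,\mathrm d\xi\\&\le CN_B(\Phi)\exp\Big(-\sqrt{|T^T\omega|/(C_0B)}\Big).\end{aligned}\tag{9}$$

**Lemma 4.4.1 — Multiplication with exact marginals**

For each level $n$, there is a finite signed measure $\kappa_n$ on $\mathbb R^d$, of total mass 0, with the following property.

Let $\{\ell_1,\dots,\ell_p\}$ be a non-resonant set of $p$ indices, let $(t_j)$ be admissible, and write $\vartheta_j:=\Theta_{n,\ell_j}^{t_j}$. Let $\Phi\in C_c^\infty(V)$ be real, supported in the ball of radius $d+1$ about the origin, with $N:=N_{B_{n-1}}(\Phi)<\infty$. Write $f_i:=X_i\#\Phi$. Then there is a real $\Phi'\in C_c^\infty(V)$ such that, for all $i\in[\![1,p]\!]$:

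1. $X_i\#\Phi'=f_i+\kappa_n*\big(f_i(\vartheta_i-1)\big)$;
2. both $\|\Phi'-\Phi\prod_{j=1}^p\vartheta_j\circ X_j\|_\infty$ and $\|X_i\#\Phi'-f_i\vartheta_i\|_\infty$ are at most $2^{Cn}e^{-cn^3}N$;
3. $N_{B_n}(\Phi')\le2^{Cn}N$;
4. $\operatorname{supp}\Phi'$ lies within distance $C_1/B_{n-1}$ of $\operatorname{supp}\Phi$, where $C_1$ depends only on the family.

The essential feature is that point 1 is an exact identity, with the same $\kappa_n$ for every $i$.

**Proof**

— *Step 1: the correcting kernels*

For $l\in[\![1,p]\!]$, define $T_l:K_1\times\dots\times K_p\to V$ by $T_l(u):=(2u_l-\sum_ju_j,\,u)$. Then $X_jT_l(u)=2(u_l-u_j)$ for $j\in[\![1,p]\!]$. In particular $X_lT_l=0$, and
$$\Big|T_l^T\sum_{j=1}^pX_j^T\lambda_j\Big|=2\,\Gamma_l(\lambda).\tag{10}$$

Let $\Delta:\mathbb R^d\to V$ be the map $\Delta(y):=(y,0)$, so that $X_i\Delta=I$ for every $i$. Put
$$\rho_l:=T_l\#\beta_{B_{n-1}},\qquad\rho_{j,l}:=(\Delta X_j)\#\rho_l.$$
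With all products below taken for convolution, and all indices in $[\![1,p]\!]$, define
$$D_0:=\prod_l(\delta_0-\rho_l),\qquad D_i:=\prod_{l\ne i}(\delta_0-\rho_l)\ *\prod_{j\ne i}\prod_{l\ne j}(\delta_0-\rho_{j,l}),$$
$$\kappa_n:=\prod_j\prod_{l\ne j}(\delta_0-X_j\#\rho_l).$$
Linear push-forwards respect convolution. Moreover $X_l\#\rho_l=\delta_0$ and $X_i\#\rho_{j,l}=X_j\#\rho_l$. Hence
$$X_l\#D_0=0,\qquad X_l\#D_i=0\ \ (l\ne i),\qquad X_i\#D_i=\kappa_n.\tag{11}$$

— *Step 2: definition of $\Phi'$*

Let $H_i:=\vartheta_i\circ X_i-1$ for $i\in[\![1,p]\!]$, and define $H_0$ by
$$\prod_{j=1}^p\vartheta_j\circ X_j=1+H_0+H_1+\dots+H_p.$$
Set
$$\Phi':=\Phi+\sum_{i=0}^pD_i*(\Phi H_i).$$
Point 1 follows from (11) and from $X_i\#(\Phi H_i)=f_i(\vartheta_i-1)$. Each $D_i$ has at most $p^2$ factors, each supported within distance $C/B_{n-1}$ of the origin. This gives point 4.

Each $H_i$ is a sum of at most $2^{Cn}$ terms $e_\omega$ with coefficients of modulus at most 1, where $\omega=\sum_jX_j^T\lambda_j$ and $\lambda_j\in\Lambda_{n,\ell_j}^{t_j}$. In $H_0$, at least two of the $\lambda_j$ are non-zero. In $H_i$ with $i\ge1$, only $\lambda_i$ is non-zero. Since $|\omega|\le CB_n$, point 3 follows from (8).

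— *Step 3: the corrections are small*

Expand $D_i-\delta_0$ as a signed sum of at most $2^{p^2}$ probability measures. Each is a convolution containing one of the measures $\rho_l$ or $\rho_{j,l}$ that appear in $D_i$. That measure has the form $T\#\beta_{B_{n-1}}$ with $\|T\|\le C$.

We claim that $|T^T\omega|\ge2n^6B_{n-1}$ for every term $e_\omega$ of $H_i$.

- For a factor $\rho_l$, either $i=0$, or $i\ge1$ and $l\ne i$. In both cases $(\lambda_j)_{j\ne l}\ne0$. The claim follows from (10) and non-resonance.
- For a factor $\rho_{j,l}$, we have $T=\Delta X_jT_l$ and $\omega=X_i^T\lambda_i$, so $T^T\omega=T_l^TX_j^T\lambda_i$. Its norm is $2\Gamma_l(\lambda')$, where $\lambda'$ has $\lambda_i$ in position $j\ne l$ and zeros elsewhere. The claim follows because Definition 4.3.1 covers all orderings, and admissibility is invariant under permutations.

By (9), we obtain $\|(D_i-\delta_0)*(\Phi H_i)\|_\infty\le2^{Cn}e^{-cn^3}N$ for $i\in[\![0,p]\!]$. Summing over $i$ gives the first bound of point 2. For the second, note that
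$$X_i\#\Phi'-f_i\vartheta_i=X_i\#\big[(D_i-\delta_0)*(\Phi H_i)\big],$$
and that the function in brackets is supported in a fixed bounded set. ∎

### 4.5 Building a second solution

**Proof of Theorem 2.3.2**

The dimension bounds are Property 4.2.1. If $p=1$, the translates of $\gamma_{a,b}$ along $K_1$ are solutions. We now fix a sparse family with $p\ge2$.

— *Step 1: the initial coupling*

Let $y_0$ be the centre of the cube, and choose $w_j\in K_j$ with $|w_j|=4^{-j}$. The $2^p$ points $y_0+\sum_j\varepsilon_jw_j$, $\varepsilon\in\{\pm1\}^p$, are distinct and lie in $(0,1)^d$. Let
$$O:=\Big\{(y_0,\varepsilon_1w_1,\dots,\varepsilon_pw_p):\ \prod_j\varepsilon_j=1\Big\}\subset V,$$
and let $O_r$ be its closed $r$-neighbourhood.

The map $X_0$ sends $O$ to the points with $\prod_j\varepsilon_j=1$. Each $X_i$ with $i\ge1$ sends it to those with $\prod_j\varepsilon_j=-1$. Fix $r\in(0,\frac14)$ such that $X_0(O_{2r})$ and $\bigcup_{i\ge1}X_i(O_{2r})$ are disjoint subsets of $(0,1)^d$.

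Changing the signs of $u_i$ and $u_j$ is an isometry of $V$ that preserves $O$ and exchanges $X_i$ with $X_j$. A function invariant under these isometries has equal push-forwards by $X_1,\dots,X_p$. This applies to
$$\Phi_*:=\sum_{o\in O}\beta_{1/r}(\cdot-o),$$
which is supported in $O_r$ and satisfies $N_{1/r}(\Phi_*)<\infty$.

— *Step 2: the recursion*

Let $n_0\ge\max(n_1,p!)$ be a starting level. It is taken large enough that $B_{n_0}\ge1/r$, that the sets $\mathcal G_n$ of Lemma 4.3.2 exist and have at least $p$ elements for $n>n_0$, and that the conditions stated below hold. The constants $C,c$ do not depend on $n_0$.

Couple $p$ copies $\tau^1,\dots,\tau^p$ of the random sequence of types as follows. For each block $m\ge p$, draw an independent uniform element of $[\![1,m]\!]$. On that block, give $\tau^i$ the value $a$ if this element is $i$, and $b$ otherwise. On the earlier blocks, take independent copies. Each $\tau^i$ has the law of Definition 4.1.1, and $(\tau_n^1,\dots,\tau_n^p)$ is admissible for all $n>n_0$.

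Set $s_{n_0}:=r$ and $s_n:=s_{n-1}+(C_1+2)/B_{n-1}$. For $n_0$ large, $s_n\le2r$ for all $n$. Let
$$\Psi_n:=\mathbf 1_{O_{s_n-1/B_{n-1}}}*\beta_{B_{n-1}},\qquad\eta_n:=\exp(-n^{5/2}).$$
The function $\Psi_n$ takes values in $[0,1]$, is supported in $O_{s_n}$, and equals 1 on $O_{s_{n-1}+C_1/B_{n-1}}$. By symmetry, $\psi_n:=X_i\#\Psi_n$ does not depend on $i\ge1$, and $\psi_n\le C$. Also $N_{B_n}(\Psi_n)\le CB_{n-1}^{\dim V}$, so $\eta_nN_{B_n}(\Psi_n)\le1$ for all $n>n_0$ if $n_0$ is large.

Given $\tau^1,\dots,\tau^p$, start from $\Phi_{n_0}:=\Phi_*$. For $n>n_0$, apply Lemma 4.4.1 to $\Phi_{n-1}$, with types $t_j=\tau_n^j$, for each ordered $p$-tuple of distinct elements of $\mathcal G_n$. Let $\overline{\Phi'}$ be the average of the resulting functions, and set
$$\Phi_n:=\frac{\#\mathcal G_n}{n^3}\,\overline{\Phi'}+\eta_n\Psi_n .$$
By induction, $\Phi_n$ is supported in $O_{s_n}\subset O_{2r}$ and $N_{B_n}(\Phi_n)<\infty$, so the recursion is well defined.

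— *Step 3: positivity*

By point 3 of the lemma, $N_{B_n}(\Phi_n)\le2^{Cn}N_{B_{n-1}}(\Phi_{n-1})+1$. Since $N_{B_{n_0}}(\Phi_*)\le N_{1/r}(\Phi_*)$, it follows that
$$N_{B_n}(\Phi_n)\le2^{Cn^2},$$
with $C$ independent of $n_0$ and of the types. For $n_0$ large, the errors in point 2 are therefore at most $\eta_n$ at every level $n>n_0$.

Suppose that $\Phi_{n-1}\ge0$. Each $\Phi'$ is then at least $-\eta_n$, and it is supported where $\Psi_n=1$. Hence $\Phi_n\ge0$ for all $n$.

— *Step 4: the marginals*

By point 1, the function $f_{i,n}:=X_i\#\Phi_n$ satisfies
$$f_{i,n}=\frac1{n^3}\sum_{\ell\in\mathcal G_n}\Big[f_{i,n-1}+\kappa_n*\big(f_{i,n-1}(\Theta_{n,\ell}^{\tau_n^i}-1)\big)\Big]+\eta_n\psi_n .\tag{12}$$
The initial value does not depend on $i$, and $i$ enters (12) only through $\tau^i$. Thus $f_{i,n}$ is one and the same function of $\tau^i$ for every $i\ge1$. As the $\tau^i$ have the same law,
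$$m_n:=X_i\#\mathbb E[\Phi_n]\quad\text{does not depend on }i\in[\![1,p]\!].\tag{13}$$
The expectation here is a finite sum.

By point 2 and positivity, $f_{i,n}\le f_{i,n-1}F_n^{\tau_n^i}+C\eta_n$. Dividing by $R_n^{\tau^i}\ge(n!)^{-3}$ gives
$$\sup\frac{f_{i,n}}{R_n^{\tau^i}}\le\sup\frac{f_{i,n-1}}{R_{n-1}^{\tau^i}}+C\eta_n(n!)^3.$$
The last term is summable. There is thus a constant $C_*$, independent of $n$, such that
$$m_n\le C_*\,\mathbb E[R_n^\tau].\tag{14}$$

Since $\kappa_n$ has mass 0, (12) also gives
$$\int\Phi_n=\frac{\#\mathcal G_n}{n^3}\int\Phi_{n-1}+\eta_n\int\Psi_n.$$
Both $\sum_n(1-\#\mathcal G_n/n^3)$ and $\sum_n\eta_n$ converge. The masses of the $\Phi_n$ therefore stay between two positive constants.

— *Step 5: passing to the limit*

Along a subsequence, $\mathbb E[\Phi_n]$ converges weakly to a non-zero finite positive measure $\Pi$ on $O_{2r}$. By (13), $m:=X_i\#\Pi$ is the same for all $i\ge1$. The $m_n$ are supported in a fixed compact subset of the open cube, so (14) gives $m\le C_*\gamma_{a,b}$.

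Let $\mu:=X_0\#\Pi$. By (7), $P_i\#\mu=P_i\#m$ for every $i$. By Step 1, the non-zero measures $\mu$ and $m$ have disjoint supports. The measures
$$\gamma_{a,b}+\varepsilon(\mu-m),\qquad0\le\varepsilon\le1/C_*,$$
are therefore distinct probability measures on $[0,1]^d$, and they all belong to $\mathcal M$. ∎

## 5 Consequences on Reconstruction

### 5.1 The two criteria

**Proof of Theorem 2.3.4**

Assertion 1 implies assertion 2 by Property 3.3.1. Assertion 2 implies assertion 3 because $\dim_H\gamma_{s,d}\le s$.

Suppose that $P$ is not $s$-linked, and let $U$ be invertible. Then $(P_iU)_i$ is not $s$-linked either. Perform $s$-merges on its row spaces until none is possible. The result is a list of proper subspaces whose pairwise intersections have dimension at most $s$.

For this list, every pair has excess at most $s$. Adding one subspace to a set increases its excess by at most $d$, so the list is $(s,d)$-sparse. By Theorem 2.3.2, some $\gamma\ne\gamma_{s,d}$ has the same projections as $\gamma_{s,d}$ onto all its members. Each original row space is contained in one of them, so assertion 3 fails. ∎

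**Proof of Theorem 2.3.5**

The first assertion is Property 3.2.1. The left side of (2) is the maximum of $\sum_{i\in I}d_i-(\#I-2)b$ over the sets with $\#I\ge2$. Under $\mathcal H_{\mathbb P}$, almost surely $\operatorname{ex}(I)=(\sum_{i\in I}d_i-d)_+$ for every $I$. If (2) fails, the family is thus almost surely $(a,b)$-sparse, and Theorem 2.3.2 applies. ∎

### 5.2 Comparing independent and dependent maps

By Theorem 2.3.4, the next property gives the exact number of maps of rank $h$ needed in Hausdorff dimension $s$. The lower bound holds even for maps tailored to the measure.

**Property 5.2.1 — Optimal number of maps**

Let $0\le s<d$, $k:=\lfloor s\rfloor+1$ and $h\in[\![1,d-1]\!]$. There exists an $s$-linked family of $p$ maps of rank $h$ if and only if
$$h>k\qquad\text{and}\qquad p\ge\frac{d-k}{h-k}.$$
Under $\mathcal H_{\mathbb P}$, a family of $p\ge2$ maps of rank $h$ is almost surely $s$-linked if $2h>d+s$, and almost surely not $s$-linked otherwise.

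**Proof**

If $h\le k$, only equal subspaces can be merged, and $\mathbb R^d$ is never reached. Assume $h>k$. A merge of $E$ and $F$ requires $\dim(E\cap F)\ge k$, so
$$\dim(E+F)-k\le(\dim E-k)+(\dim F-k).$$
The sum of $\dim E-k$ over the list cannot increase, and all its terms are positive. Reaching $\mathbb R^d$ thus forces $p(h-k)\ge d-k$. Conversely, under this inequality, take $p$ subspaces of dimension $h$ that contain a common subspace of dimension $k$ and together span $\mathbb R^d$.

Under $\mathcal H_{\mathbb P}$, all pairwise intersections almost surely have dimension $(2h-d)_+$. If this exceeds $s$, one merge gives $\mathbb R^d$. Otherwise no merge is possible. ∎

The advantage of dependent maps comes from the gap between the two dimensions. When $a=b=s$, condition (2) becomes $\sum_i(d_i-s)_+>d-s$, and no choice of maps does better.

**Property 5.2.2 — No gain when $a=b$**

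If $\sum_i(d_i-s)_+\le d-s$, then no family with ranks $d_1,\dots,d_p$ determines $\gamma_{s,s}$.

**Proof**

If the family is not $(s,s)$-sparse, some $I$ with $\#I\ge2$ satisfies
$$\dim\sum_{i\in I}E_i-s<\sum_{i\in I}(d_i-s)\le d-s.$$
Replace the $E_i$, $i\in I$, by their sum. This is a proper subspace, the hypothesis on the ranks is preserved, and $\mathcal M$ can only shrink. After finitely many replacements the family is sparse, and Theorem 2.3.2 applies. ∎

### 5.3 Consequences on Sliced Wasserstein Methods

For unit vectors $\theta_1,\dots,\theta_p$ and measures with a second moment, consider the estimator
$$\widehat{\mathrm{SW}}_p(\gamma_0,\gamma):=\frac1p\sum_{i=1}^p\mathrm W_2^2(\theta_i^T\#\gamma_0,\theta_i^T\#\gamma),$$
where $\mathrm W_2$ is the 2-Wasserstein distance.

**Property 5.3.1 — Separation by finitely many directions**

1. The measure $\gamma_{0,1}$ has Hausdorff dimension 0 and packing dimension 1. For every $p$ and every choice of directions, infinitely many compactly supported probability measures $\gamma$ satisfy $\widehat{\mathrm{SW}}_p(\gamma_{0,1},\gamma)=0$.
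2. Let $0\le a\le b\le d$, and draw $p\ge2$ independent uniform directions. Each $\gamma_0$ with a second moment, $\dim_H\gamma_0\le a$ and $\dim_P\gamma_0\le b$ is almost surely the only zero of $\widehat{\mathrm{SW}}_p(\gamma_0,\cdot)$ if and only if
$$(p-2)(1-b)>d-2+a.$$
For $p=d+1$, this reads $a+(d-1)b<1$.

**Proof**

Uniform directions span lines with the same law as Gaussian rows, so point 2 is Theorem 2.3.5 with all $d_i=1$. When $b\ge1$, both (2) and the displayed inequality fail.

For point 1, discard repeated lines. Two distinct lines span a plane, so $\operatorname{ex}(I)\le\#I-2$ whenever $\#I\ge2$. The family is thus $(0,1)$-sparse, and Theorem 2.3.2 applies. If $\dim_P\gamma_{0,1}$ were less than 1, point 2 would give a finite determining set of directions, which is a contradiction. ∎

## 6 Perspectives and Conclusion

### 6.1 Perspectives

Two questions are left open.

- Our dimension bounds concern sets of full measure. We do not prove that the closed support of a counter-example can have Hausdorff dimension 0. The lower bound $F_n^t\ge n^{-3}$, which absorbs the corrections in (14), spreads a little mass over the whole cube.
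- For dependent maps, we identified the optimal ranks and number of maps when $a=b$, and when $b=d$ for maps of a common rank. For $a<b<d$, Theorem 2.3.2 gives obstructions, but we have not determined the best families.

### 6.2 Conclusion

The almost-sure unicity theorem of [9] extends to measures of Hausdorff dimension at most $a$ and packing dimension at most $b$ exactly under condition (2). For projections onto lines, no bound on the Hausdorff dimension alone can replace finite support: a single measure of Hausdorff dimension 0 is left undetermined by every finite set of directions. For maps of higher rank, up to a random rotation, unicity in Hausdorff dimension $s$ is decided by whether the row spaces are $s$-linked.
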